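# Pseudomonotone strong vector variational inequalities and compactness of the feasible set

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the strong (Pareto) forms of the Stampacchia and Minty vector variational inequalities for continuous pseudomonotone operators. Two classes are treated: single-valued operators whose criteria lie in a fixed infinite-dimensional Banach lattice, and operators with compact convex values and two criteria. For either class, all Stampacchia inequalities on a nonempty closed convex subset of a Banach space are solvable if and only if the set is norm compact. Even the weaker Minty inequality can be unsolvable whenever a bounded linear image of the set has nonempty interior in $\ell^2$. On the unit ball of $\ell^2$, this happens for a smooth Lipschitz operator with countably many criteria.

**Keywords** Strong vector variational inequalities · Minty vector variational inequalities · Pseudomonotonicity · Compact convex sets

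## 1 Introduction

A continuous pseudomonotone scalar variational inequality has a solution on every nonempty weakly compact convex set [13]. Similar theorems hold for weak solutions of vector variational inequalities [4,14]. In 2000, Chen and Hou [3] asked for existence results for strong solutions, which correspond to Pareto efficiency. The difficulty is that the sets to which one would apply the KKM lemma need not be closed.

Three approaches have been used. For monotone operators, one scalarizes by a strictly positive functional; see Gong [9]. Fang and Huang [8], followed by Ceng, Lin and Yao [2], used a strong form of pseudomonotonicity in which a failure of comparability at one point forces comparability at another. Finally, one can assume that the KKM sets are closed. Ansari, Rezaie and Zafarani [1, Theorem 8] do so for set-valued operators, and then obtain strong Minty solutions from the usual cone pseudomonotonicity. This leaves the question whether continuity and the usual pseudomonotonicity suffice on weakly compact sets.

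In this paper, we give a negative answer and determine the feasible sets on which these assumptions do suffice. For single-valued operators with criteria in an infinite-dimensional Banach lattice, the Stampacchia problem is always solvable precisely when the closed convex feasible set is norm compact. The same holds for set-valued operators with only two criteria (Theorem 3). On norm compact sets no monotonicity is needed, so pseudomonotonicity does not add a single feasible set. The statement parallels the characterizations of compactness by fixed point properties due to Klee [10] and Lin and Sternfeld [12].

A second construction shows that, for the same two classes, the Minty problem can be unsolvable on any convex body of an infinite-dimensional Hilbert space (Theorem 4). No nonexistence result is claimed for single-valued operators with finitely many criteria.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, $K\subseteq X$ is nonempty, closed and convex, and $C\subseteq Y$ is a closed convex pointed cone. Topological terms refer to norm topologies unless otherwise stated. For $T:K\to2^{L(X,Y)}$ with nonempty values, put $\langle T(x),v\rangle=\{u(v):u\in T(x)\}$. We consider the generalized Stampacchia and Minty problems of [1, Sect. 4] with $\eta(x,y)=x-y$.

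**(GSVVIP)** Find $\bar x\in K$ such that $\langle T(\bar x),y-\bar x\rangle\nsubseteq-C\setminus\{0\}$ for all $y\in K$.

**(GMVVIP)** Find $\bar x\in K$ such that $\langle T(y),y-\bar x\rangle\nsubseteq-C\setminus\{0\}$ for all $y\in K$.

**Definition 1** The map $T$ is *pseudomonotone* if, for all $x,y\in K$,
$$\langle T(x),y-x\rangle\subseteq C\setminus\{0\}\quad\text{implies}\quad\langle T(y),y-x\rangle\subseteq C\setminus\{0\},\tag{1}$$
and the same implication holds with $C$ in place of $C\setminus\{0\}$.

Condition (1) is [1, Definition 6(a)]. It implies that every solution of (GSVVIP) solves (GMVVIP). The second implication is included so that our examples satisfy both customary definitions.

**Definition 2** For a Banach lattice $Y$ with $C=Y_+$, let $\mathcal T_Y(K)$ be the class of continuous pseudomonotone maps $K\to L(X,Y)$. For $C=\mathbb R^2_+$, let $\mathcal T_2(K)$ be the class of Hausdorff continuous pseudomonotone maps on $K$ with nonempty compact convex values in $L(X,\mathbb R^2)$.

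**Theorem 1** [7] *Let $K$ be compact and let $\Gamma:K\to2^K$ have closed values. If $\operatorname{conv}A\subseteq\bigcup_{y\in A}\Gamma(y)$ for every finite $A\subseteq K$, then $\bigcap_{y\in K}\Gamma(y)\ne\emptyset$.*

**Theorem 2** (see [6])

(a) (James) *If $K$ is not weakly compact, some $f\in X^*$ has no minimum on $K$.*

(b) (Bessaga–Pełczyński) *A weakly null sequence bounded away from zero has a basic subsequence.*

(c) (Amir–Lindenstrauss, Sobczyk) *If $Z$ is the closed span of a weakly compact set, every bounded operator from a separable closed subspace of $Z$ into $c_0$ has a bounded extension $Z\to c_0$.*

By a *system* we mean a sequence $\mathbf T=(T_k)_{k\ge0}$ of continuous maps $K\to X^*$ with $\|T_k(x)\|\le2^{-k}$. It defines a continuous map $K\to L(X,\ell^1)$, where $\ell^1$ is ordered by $\ell^1_+$. The next lemma shows that it suffices to construct systems.

**Lemma 1** *Let $\mathbf T$ be a pseudomonotone system and $Y$ an infinite-dimensional Banach lattice. There are $T'\in\mathcal T_Y(K)$ and $T''\in\mathcal T_2(K)$ with the same Stampacchia solutions and the same Minty solutions as $\mathbf T$.*

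*Proof* The lattice $Y$ contains a sequence of pairwise disjoint positive unit vectors $y_k$. Put
$$T'(x)v=\sum_k\langle T_k(x),v\rangle y_k,\qquad T''(x)=\Big\{\Big(\sum_k\theta_kT_k(x),\ \sum_kT_k(x)\Big):0\le\theta_k\le1\Big\}.$$
Continuity, compactness and convexity follow from uniform convergence of the series. Each of the conditions $T'(x)v\in Y_+$ and $\langle T''(x),v\rangle\subseteq\mathbb R^2_+$ is equivalent to $\mathbf T(x)v\in\ell^1_+$. The equivalences persist when zero is removed from the cones. □

For $t\ge1$, define the sequence $b(t)$ by $b(t)_n=(1-|n-t|)_+$, $n\in\mathbb N$. It has at most two nonzero entries and their sum is $1$. Its entry at an integer nearest to $t$ is at least $1/2$. Moving along such a polygonal path is a classical device for constructing maps without fixed points [10,12].

## 3 Generalized Stampacchia vector variational inequalities and compactness

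**Theorem 3** *Let $K$ be a nonempty closed convex subset of a Banach space, and let $Y$ be an infinite-dimensional Banach lattice. The following are equivalent.*

(a) *$K$ is norm compact.*

(b) *(GSVVIP) has a solution for every $T\in\mathcal T_Y(K)$.*

(c) *(GSVVIP) has a solution for every $T\in\mathcal T_2(K)$.*

*If (a) fails, the counterexample to (b) can be chosen so that every $T(x)$ has finite rank.*

Sufficiency of compactness is a standard scalarization argument, included for completeness.

**Proposition 1** *Let $K$ be compact and let $T$ be upper semicontinuous with nonempty compact values. Then (GSVVIP) has a solution, for arbitrary $Y$ and $C$.*

*Proof* Since $T(K)$ is compact, all sets $\langle T(x),y-x\rangle$ lie in a separable closed subspace $Y_0$. Choose a weak* dense sequence $(\lambda_n)$ among the functionals in the unit ball of $Y_0^*$ that are nonnegative on $C\cap Y_0$. As $C$ is closed and pointed, $\lambda=\sum2^{-n}\lambda_n$ is positive on $(C\cap Y_0)\setminus\{0\}$. The sets
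$$\Gamma(y)=\Big\{x\in K:\max_{u\in T(x)}\lambda(u(y-x))\ge0\Big\}$$
satisfy the hypotheses of Theorem 1, and a common point solves (GSVVIP). □

For necessity, we first introduce coordinates on $K$. Let
$$\Delta=\Big\{q\in c_0:q\ge0,\ \sum_nq_n\le1\Big\}.$$

**Lemma 2** *Let $K$ be weakly compact but not compact. There are affine maps $r:K\to\mathbb R$ and $h^j:K\to c_0$, $j\in\mathbb N$, and a constant $\Lambda$ with the following properties.*

(a) *Their linear parts extend to $\rho\in X^*$ and $\dot h^j\in L(X,\ell^\infty)$, with $\|\dot h^j\|\le2^j\Lambda$.*

(b) *The map $r$ takes the value $1$.*

(c) *For any $q^1,q^2,\ldots\in\Delta$, some $y\in K$ satisfies $r(y)=0$ and $h^j(y)=q^j$ for all $j$.*

*Proof* Some sequence in $K$ converges weakly to a point $x_\infty$ while staying away from it in norm. By Theorem 2(b), we may assume that its differences from $x_\infty$ form a basic sequence. The coefficient map of this sequence is a bounded operator into $c_0$. By Theorem 2(c), it extends to an operator $J$ from the closed span of $K-x_\infty$ into $c_0$.

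Relabel the sequence as $x_0$, $x_{jn}$ with $j,n\in\mathbb N$. Extend the corresponding coordinates $J_0,J_{jn}$ of $J$ to $X$ with the same norms, and put
$$r(x)=2J_0(x-x_\infty)-1,\qquad h^j(x)_n=2^{j+1}J_{jn}(x-x_\infty).$$
Then (a) holds and $r(x_0)=1$. For (c), take the convex combination
$$y=x_\infty+\tfrac12(x_0-x_\infty)+\sum_{j,n}2^{-j-1}q^j_n(x_{jn}-x_\infty).\qquad\square$$

The main step is the following family of monotone maps. Its members have a common descent direction toward the hyperplane $r=0$. Nevertheless, at each point of that hyperplane, some member has a substantial negative $r$-component.

**Lemma 3** *There is a countable family $\mathcal M$ of continuous monotone maps $\mathbb R\times c_0\to\mathbb R\times\ell^1$ with the following properties.*

(a) *For every $r\ge0$ and $h\in c_0$, there is $p\in\Delta$ such that $\langle M(r,h),(r,h-p)\rangle\ge0$ for all $M\in\mathcal M$.*

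(b) *For every $h\in c_0$, there is $M\in\mathcal M$ such that $M(0,h)=(\mu,B)$ with $\|B\|_1<-2\mu$.*

*Proof* Equip $\ell^\infty$ with the inner product $(h,h')_w=\sum4^{-n}h_nh'_n$ and its norm $|\cdot|_w$. The convex set $\Delta$ is compact in this norm. Let $\Pi$ be the nearest point map onto $\Delta$, and put $d(h)=|h-\Pi h|_w$. Lowering a positive coordinate toward zero preserves membership in $\Delta$, so
$$(\Pi h)_n\le(h_n)_+.\tag{2}$$

For $h\in c_0$, define
$$E(h)_n=(h_n-\tfrac18)_+,\qquad\nu(h)=\inf_n\max\{2^{-n},1-8E(h)_n\},$$
$$\beta(h)=b(1-\log_2\nu(h)),\qquad V(h)_n=4\beta(h)_n-1.$$
Locally, only finitely many coordinates of $E$ are nonzero. Hence $E:c_0\to\ell^1$ is continuous and $0<\nu\le1$. Also $|V(h)|_w\le3$. If $\beta(h)_n>0$, then $2^{-n}<\nu(h)$, which forces $1-8E(h)_n>0$. Thus
$$\beta(h)_n>0\quad\text{implies}\quad h_n<\tfrac14.\tag{3}$$

Between integers, $|b'(t)|_w\le2^{2-t}$. Therefore $\nu\mapsto b(1-\log_2\nu)$ is Lipschitz for $|\cdot|_w$, and there is a constant $A_0$ such that
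$$|V(h)-V(h')|_w\le A_0\|E(h)-E(h')\|_\infty.\tag{4}$$

For $i\in\mathbb N$ and $q$ in a countable dense subset of $\Delta$, put
$$B(h)=\big(4^{-n}(h_n-q_n)\big)_n+\tfrac1iE(h),$$
$$m(h)=(\Pi h-q,V(h))_w+\tfrac1i-i\,d(h),\qquad M(r,h)=(m(h)+Lr,\ B(h)).$$
The constant $L$, which depends on $i$ and $q$, is chosen below. These maps form $\mathcal M$.

*Monotonicity.* We have
$$\sigma:=\langle B(h)-B(h'),h-h'\rangle\ge|h-h'|_w^2+\tfrac1i\|E(h)-E(h')\|_\infty^2.$$
The maps $\Pi$ and $d$ are nonexpansive for $|\cdot|_w$. Together with (4), this gives $|m(h)-m(h')|^2\le4L\sigma$ for all $h,h'$ when $L$ is large. Consequently,
$$\sigma+(m(h)-m(h'))(r-r')+L(r-r')^2\ge0,$$
so $M$ is monotone.

*Proof of (a).* Put $\tilde h=h+rV(h)$, $p=\Pi\tilde h$ and $e=|\tilde h-p|_w$. The point $p$ does not depend on $M$, and $d(h)\le e+3r$. The projection inequality gives $(\tilde h-q,\tilde h-p)_w\ge e^2$. Hence
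$$(h-q,h-p)_w\ge e^2-3re-r(\Pi h-q,V(h))_w-3r\,d(h).$$
If $E(h)_n>0$, then (2) gives $h_n-p_n\ge-4r\beta(h)_n$. By (3), it follows that $\langle E(h),h-p\rangle\ge-r$. Adding these estimates,
$$\langle M(r,h),(r,h-p)\rangle\ge e^2-(i+6)re+(L-3i-9)r^2.$$
This is nonnegative once we also require $L\ge3i+9+(i+6)^2/4$.

*Proof of (b).* If $h\notin\Delta$, then $m(h)\to-\infty$ as $i\to\infty$, while $B(h)$ remains bounded.

Let $h\in\Delta$. For every $q\in\Delta$, the vector
$$\Big((h-q,V(h))_w,\ \big(4^{-n}(h_n-q_n)\big)_n\Big)\tag{5}$$
is a limit of vectors $M(0,h)$ with $M\in\mathcal M$. Write $e_n$ for the unit vectors.

*Case 1.* Some $n$ has $h_n>0$ and $\beta(h)_n=0$. For $q=h-h_ne_n$, the vector (5) is a positive multiple of $(-1,e_n)$.

*Case 2.* No such $n$ exists. Then $\sum h_n<1/2$ by (3). Choose $n$ with $\beta(h)_n\ge1/2$ and take $q=h+\frac12e_n$. The vector (5) is a positive multiple of $(-V(h)_n,-e_n)$, where $V(h)_n\ge1$.

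In both cases, a sufficiently close vector $M(0,h)$ satisfies (b). □

*Proof of Theorem 3* By Proposition 1, (a) implies (b) and (c). Suppose that $K$ is not compact. By Lemma 1, it suffices to find a pseudomonotone system without Stampacchia solutions that has only finitely many nonzero components at each point.

If $K$ is not weakly compact, a single constant component supplied by Theorem 2(a) does this. Assume that $K$ is weakly compact, and use Lemmas 2 and 3.

*Step 1: monotone maps on $K$.* For $j\in\mathbb N$ and $M\in\mathcal M$, define $S:K\to X^*$ by
$$\langle S(x),v\rangle=\big\langle M(4^jr(x),h^j(x)),\ (4^j\rho(v),\dot h^jv)\big\rangle.$$
These maps are continuous and monotone. Enumerate them as $S_1,S_2,\ldots$.

Let $r(\bar x)=0$. For each $j$, Lemma 3(b) provides one of these maps for which $S(\bar x)=4^j\mu\rho+B\circ\dot h^j$ with $\|B\|_1<-2\mu$. Thus
$$\Big\|\frac{S(\bar x)}{4^j|\mu|}+\rho\Big\|\le2^{1-j}\Lambda.\tag{6}$$

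For $r(x)>0$, let $\mathcal C(x)$ be the convex cone generated by $0$ and the $S_k(x)$ with $k<1/r(x)$. Put $\varepsilon(x)=\operatorname{dist}(-\rho,\mathcal C(x))$. By (6) and continuity of each $S_k$,
$$\varepsilon(x)\to0\quad\text{whenever }x\to\bar x\text{ and }r(\bar x)=0.\tag{7}$$

*Step 2: a continuous map equal to $-\rho$ where $r\le0$.* For each $x$ with $r(x)>0$, choose a nonnegative combination $F_x$ of the maps $S_k$, $k<1/r(x)$, with constant coefficients and
$$\|F_x(x)+\rho\|<\varepsilon(x)+r(x).$$
Choose a relatively open neighborhood $U_x$ of $x$ such that, for all $x'\in U_x$,
$$\|F_x(x')+\rho\|<\varepsilon(x)+r(x),\qquad\|x'-x\|<r(x)<2r(x'),$$
and every index used in $F_x$ is less than $1/r(x')$.

A locally finite partition of unity subordinate to $(U_x)$ combines the $F_x$ into a continuous map $F$ on $\{r>0\}$, with $F(x)\in\mathcal C(x)$. Set $F=-\rho$ on $\{r\le0\}$. If $x'\to\bar x$ with $r(\bar x)=0$, all centers $x$ with $x'\in U_x$ tend uniformly to $\bar x$. By (7), $F$ is continuous on $K$.

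*Step 3: the system.* Let $t_0,t_1,\ldots$ be the maps
$$F,\qquad r_+\rho,\qquad r_+\big(\tfrac1k-r\big)_+S_k\quad(k\in\mathbb N),$$
and put $T_k=2^{-k}t_k/(1+\|t_k\|)$. Only finitely many components are nonzero at any point.

If $r(x)\le0$, the only nonzero component is a positive multiple of $-\rho$. If $r(x)>0$, then, because $F(x)\in\mathcal C(x)$,
$$\mathbf T(x)v\ge0\iff\rho(v)\ge0\ \text{ and }\ \langle S_k(x),v\rangle\ge0\ \text{ for all }k<1/r(x).\tag{8}$$
Under these conditions, $\mathbf T(x)v\ne0$ exactly when one of the inequalities is strict.

*Step 4: pseudomonotonicity.* Let $v=y-x$ and $\mathbf T(x)v\ge0$. If $r(x)\le0$, then $r(y)\le r(x)$ and $\mathbf T(y)=\mathbf T(x)$.

If $r(x)>0$, then $r(y)\ge r(x)$. Every index occurring in (8) at $y$ therefore occurs at $x$, and $\langle S_k(y),v\rangle\ge\langle S_k(x),v\rangle$. Hence $\mathbf T(y)v\ge0$. If $\rho(v)>0$, this vector is nonzero. If $\rho(v)=0$, the two index sets coincide, so a strict inequality at $x$ remains strict at $y$.

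*Step 5: no point is a solution.* If $r(x)\le0$, choose $y\in K$ with $r(y)=1$.

If $r(x)>0$, let $p^j$ be given by Lemma 3(a) at $(4^jr(x),h^j(x))$. Choose $y\in K$ with $r(y)=0$ and $h^j(y)=p^j$ for all $j$. Then $\rho(x-y)>0$ and $\langle S_k(x),x-y\rangle\ge0$ for all $k$.

In both cases, $\mathbf T(x)(y-x)\in-\ell^1_+\setminus\{0\}$. □

*Remark 1* For $\eta(x,y)=x-y$, the KKM property used in [1, Theorem 8] is automatic. So is the coercivity condition there, when $K$ is weakly compact and $X$ carries its weak topology. For the two classes above, Theorem 3 shows that the closedness hypothesis of that theorem can be replaced by continuity and pseudomonotonicity only if $K$ is norm compact. Assuming $\operatorname{int}C\ne\emptyset$ does not help, since $Y=C[0,1]$ is allowed.

*Remark 2* Monotone operators behave differently. Let $K$ be separable and weakly compact, and let $T$ be single-valued and continuous with $(T(x)-T(y))(x-y)\in C$. The functional $\lambda$ of Proposition 1 still exists. The scalarized problem is monotone, so it has a solution, and this point solves (GSVVIP).

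## 4 Generalized Minty vector variational inequalities and nonexistence results

The system constructed in Step 3 does have Minty solutions, namely all points with $r=0$. To exclude Minty solutions, every feasible point must be dominated along a whole segment.

**Theorem 4** *Suppose that $J(K)$ has nonempty interior for some bounded linear operator $J:X\to\ell^2$. Then there is a pseudomonotone system $\mathbf T:X\to L(X,\ell^1)$, Lipschitz and of class $C^\infty$, for which (GMVVIP) has no solution on $K$. Consequently, (GMVVIP) is unsolvable for some member of $\mathcal T_2(K)$, and for some member of $\mathcal T_Y(K)$ for every infinite-dimensional Banach lattice $Y$.*

We attach a segment to every point of a closed convex set in such a way that the segments, with these endpoints removed, are pairwise disjoint. This is in the spirit of Larman's construction [11]. Additional coordinates record the point to which each segment belongs.

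Let $I=\mathbb N\times\mathbb N$ and $H=\ell^2(I)\oplus\ell^2(I)$. For $x\in H$, write $x_i$, $i\in I$, for the coordinates of the first component and $c(x)$ for the second component. Put
$$Q=\{x\in H:x_i\ge0\text{ for all }i\}.$$
Let $x^+$ be obtained from $x$ by replacing each $x_i$ by $(x_i)_+$, leaving $c(x)$ unchanged.

Let $\tau_m(x)$ be the norm of the part of $x$, in both components, with indices $(j,n)$ satisfying $j+n\ge m$. A bounded set is relatively compact exactly when $\tau_m\to0$ uniformly on it. Define
$$N_j(x)=4+\sum_{m\ge1}\min\{1,(2\cdot8^j\tau_m(x)-1)_+\}.$$
The sum is locally finite, so $N_j$ is continuous. If $\tau_m(x)\ge8^{-j}$, then $N_j(x)\ge m+4$. Therefore
$$|x_{jn}|<8^{-j}\ \text{ and }\ |c(x)_{jn}|<8^{-j}\qquad\text{for }n>N_j(x)-4.\tag{9}$$

Choose a sequence of continuous functions $\kappa_j:H\to[\frac12,1]$ that separates points, contains the constant $1$, and repeats each of its terms infinitely often. Fix $\omega\in\ell^2(I)$ with all $\omega_i>0$ and $\|\omega\|\le1/10$. Put
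$$\gamma(x)_{jn}=4^{-j}\kappa_j(x)\,b(N_j(x))_n,\qquad g(x)=(\omega+\gamma(x),\ \gamma(x)).$$
Then $g:H\to Q$ is continuous and $\|g(x)\|\le\frac1{10}+\sqrt{2/15}<\frac12$.

**Definition 3** A vector $e\in\ell^2(I)$ is *negligible for $x$* if there is a constant $A$ such that $|e_{jn}|\le A8^{-j}$ whenever $n>N_j(x)-4$.

These vectors form a linear space, which contains both components of $x$ by (9).

**Lemma 4**

(a) *The vector $\gamma(x)$ is not negligible for $x$, and $x-tg(x)\notin Q$ for every $t>0$.*

(b) *Suppose $\alpha\gamma(x)+e=\alpha'\gamma(x')+e'$, where $\alpha,\alpha'>0$ and $e,e'$ are negligible for $x,x'$, respectively. Then $\alpha=\alpha'$ and $x=x'$.*

(c) *Let $(x^k)$ be bounded and $\theta_k\to\theta\in\mathbb R$. Assume either that all $e^k=0$, or that $\theta>0$ and all $e^k\in Q$. If $(x^k-\theta_kg(x^k)-e^k)$ is relatively compact, then so is $(x^k)$.*

*Proof* (a) At an integer $n$ nearest to $N_j(x)$, we have $\gamma(x)_{jn}\ge4^{-j-1}$. Compare this with (9) and let $j\to\infty$.

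(b) Fix a large $j$. By symmetry, assume $N:=N_j(x)\le N':=N_j(x')$. With $A$ independent of $j$,
$$|\alpha\kappa_j(x)b(N)_n-\alpha'\kappa_j(x')b(N')_n|\le A2^{-j}\qquad(n>N'-4).$$
At an integer nearest to $N'$, the second term is at least $\alpha'/4$. The first term is therefore nonzero there, which gives $N>N'-3/2$. Both supports thus lie in $(N'-5/2,N'+1)$. Summing over the at most four integers in this interval yields
$$|\alpha\kappa_j(x)-\alpha'\kappa_j(x')|\le4A2^{-j}.$$
Since every term of $(\kappa_j)$ recurs, $\alpha\kappa_j(x)=\alpha'\kappa_j(x')$ for all $j$. Hence $\alpha=\alpha'$ and $x=x'$.

(c) The case $\theta=0$ is immediate. Let $\theta\ne0$ and suppose that the conclusion fails. Along a subsequence, $\tau_{m_k}(x^k)\ge\varepsilon>0$ with $m_k\to\infty$. Fix $j$ with $8^{-j}<\min\{\varepsilon,|\theta|4^{-j-1}\}$. Then $N_j(x^k)\to\infty$.

Let $n_k$ be an integer nearest to $N_j(x^k)$. For large $k$, the coordinate $(j,n_k)$ of $x^k-\theta_kg(x^k)-e^k$ has modulus at least $|\theta_k|4^{-j-1}-8^{-j}$. This stays away from zero, contradicting relative compactness. □

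Call $x\in Q$ a *parent* of $y$ if $y=(1-s)x+sg(x)$ for some $s\in(0,\frac12]$. In that case $0\le\gamma(x)_i\le y_i/s$, so $\gamma(x)$ is negligible for $y$. Lemma 4(b), applied to $c(y)=s\gamma(x)+(1-s)c(x)$, shows that $y$ has at most one parent.

For $y\in Q$, let $G(y)=[g(x),g(y)]$ if $y$ has parent $x$, and $G(y)=\{g(y)\}$ otherwise. For $\zeta\in H$, put
$$P(\zeta)=\{p:\ p\in G(y)\text{ for some }y\in Q\cap[p,\zeta]\}.$$

**Lemma 5**

(a) *If $y\in Q$, then $P(y)=G(y)$, and $c(p)\ne c(y)$ for all $p\in G(y)$.*

(b) *A pair $(\zeta,p)$ with $\zeta\notin Q$ and $p\in P(\zeta)$ is determined by $c(\zeta)$.*

(c) *If $\zeta^k\to\zeta$ and $p^k\in P(\zeta^k)$, then a subsequence of $(p^k)$ converges to an element of $P(\zeta)$.*

*Proof* Write $p\in G(y)$ as $\theta g(y)+(1-\theta)g(x)$, where $x$ is the parent of $y$. If there is no parent, take $\theta=1$ and omit the terms containing $x$.

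If $\theta>0$, the equality $c(p)=c(y)$ would make $\gamma(y)$ negligible for $y$, contrary to Lemma 4(a). If $\theta=0$, then $c(y)-c(p)=(1-s)(c(x)-\gamma(x))$, which is nonzero by the same lemma. Thus $c(p)\ne c(y)$.

Now let $y\in[p,\zeta]$. Since $y\ne p$, there are $\alpha,\beta\ge0$ such that
$$\zeta=(1+\alpha+\beta)y-\alpha g(y)-\beta g(x),\qquad(\alpha+\beta)p=\alpha g(y)+\beta g(x).\tag{10}$$
If $\alpha>0$, then $\zeta\notin Q$ by Lemma 4(a). If $\alpha=\beta=0$, then $\zeta=y$.

If $\alpha=0<\beta$, then $p=g(x)$ and $\zeta=(1-\sigma)x+\sigma g(x)$ with $\sigma<s$. For $\sigma\ge0$, this gives $\zeta\in Q$ and $p\in G(\zeta)$. For $\sigma<0$, it is a representation (10) with $x$ in place of $y$ and with coefficients $\alpha=-\sigma$, $\beta=0$.

This proves (a). It also shows that every pair in (b) has a representation (10) with $\alpha>0$. In that representation, $-c(\zeta)$ equals $\alpha\gamma(y)$ plus a vector negligible for $y$. By Lemma 4(b), $c(\zeta)$ determines $y$ and $\alpha$, and hence the parent $x$ if there is one. It then determines $\beta$, because $c(y)\ne\gamma(x)$. This proves (b).

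For (c), take $y^k\in Q\cap[p^k,\zeta^k]$ with $p^k\in G(y^k)$. Write $y^k=(1-s_k)x^k+s_kg(x^k)$, where $s_k=0$ and $x^k=y^k$ if there is no parent. All these sequences are bounded, and
$$y^k-\alpha_kg(y^k)-\beta_kg(x^k)=(1-\alpha_k-\beta_k)\zeta^k$$
for some $\alpha_k,\beta_k\ge0$ with $\alpha_k+\beta_k\le1$. Pass to a subsequence on which the scalars converge.

If $\lim\alpha_k>0$, Lemma 4(c) shows first that $(y^k)$, and then that $(x^k)$, is relatively compact. If $\alpha_k\to0$, then $(1-s_k)x^k-(\beta_k-s_k)g(x^k)$ converges, so $(x^k)$ is again relatively compact. Along a further subsequence, $x^k$, $y^k$ and $p^k$ all converge. Continuity of $g$ gives $\lim p^k\in P(\zeta)$. □

We next define the ascent cones of the operator. For $z\in H$, put
$$R(z)=\{v:\ c(v)=0,\ v_i\le0\text{ for all }i,\ v_i=0\text{ whenever }z_i>0\},$$
$$\Sigma(z)=\{(\zeta,p):\ p\in P(\zeta),\ \zeta^+=z^+,\ z_i\le\zeta_i\text{ for all }i\}.$$
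Let $D(z)$ consist of $R(z)$ and of all $v$ for which there are $(\zeta,p)\in\Sigma(z)$ and $\alpha>0$ such that
$$u=\alpha(\zeta-p),\qquad v-u\in R(z),\qquad v_i\zeta_i\ge u_iz_i\quad\text{for all }i.\tag{11}$$
We call $\alpha$ the *weight* of this representation, and give elements of $R(z)$ weight zero. Since $p_i\ge\omega_i$, in either case
$$z_i\le0\quad\text{implies}\quad v_i\le-\alpha\omega_i.\tag{12}$$
When $z_i\ge0$, we have $\zeta_i=z_i$, and the last condition of (11) follows from the second.

**Lemma 6**

(a) *If $v\in D(z)$, then $v\in D(z+tv)$ for all $t\ge0$.*

(b) *$D(z)\cap-D(z)=\{0\}$.*

(c) *If $\|z\|\ge1/2$ and $v\in D(z)$, then $\langle z,v\rangle\ge0$.*

(d) *If $\bar v\notin D(\bar z)$, there is $f\in H$ such that $\langle f,\bar v\rangle<0$ and $f$ is nonnegative on $D(z)$ for all $z$ near $\bar z$.*

*Proof* (a) Put $z'=z+tv$. By (12), $R(z)\subseteq R(z')$. This settles the case $v\in R(z)$.

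Under (11), put $\zeta'=\zeta+tu$. Then $p\in P(\zeta')$, $c(\zeta')=c(z')$, and $u$ is a positive multiple of $\zeta'-p$. If $z_i>0$, then $z'_i=\zeta'_i$. Otherwise $z'_i\le\zeta'_i\le0$. Thus $(\zeta',p)\in\Sigma(z')$. Finally,
$$v_i\zeta'_i-u_iz'_i=v_i\zeta_i-u_iz_i\ge0.$$

(b) Suppose that $v,-v\in D(z)$. If $z\notin Q$, then (12) forces both weights to vanish. If $z\in Q$ and the sum of the weights is positive, adding the second components gives $c(z)=c(p)$ for some $p$ in the convex set $G(z)$. This contradicts Lemma 5(a). Hence $v,-v\in R(z)$, and $v=0$.

(c) This is clear for $v\in R(z)$. Under (11), we claim that
$$z_iv_i\ge\alpha(z_i^2-\zeta_ip_i)\quad\text{for all }i.$$
Equality holds if $z_i\ge0$. If $z_i<0$, then (11) forces $\zeta_i<0$. With $t=z_i/\zeta_i\ge1$, we get
$$z_iv_i\ge t^2u_i\zeta_i\ge\alpha(z_i^2-\zeta_ip_i).$$
Summing and including the second components gives $\langle z,v\rangle\ge\alpha(\|z\|^2-\langle\zeta,p\rangle)$. This is nonnegative, since $\|\zeta\|\le\|z\|$ and $\|p\|\le1/2$.

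(d) By separation, it suffices to prove the following. If $v^k\to\bar v$, and each $v^k$ is a finite sum of vectors from cones $D(z)$ with $\|z-\bar z\|<1/k$, then $\bar v\in D(\bar z)$.

Fix a representation of each summand. For $(\zeta,p)\in\Sigma(z)$, the coordinates of $\zeta$ are bounded in modulus by those of $z$. By this bound and Lemma 5(c), any sequence of pairs in $\Sigma(z)$ with $z\to\bar z$ has a subsequence converging to a pair in $\Sigma(\bar z)$. Thus all pairs occurring in $v^k$ lie within $o(1)$ of $\Sigma(\bar z)$, uniformly over the summands. If $\Sigma(\bar z)$ is empty, no pairs occur for large $k$. Also, a limit of sums of vectors from the cones $R(z)$, with $z\to\bar z$, belongs to $R(\bar z)$.

*Case 1: $\bar z\in Q$.* Here $\Sigma(\bar z)=\{\bar z\}\times G(\bar z)$. If $A_k$ is the total weight, then
$$v^k=A_k(\bar z-p^k+o(1))+w^k,$$
where $p^k\in G(\bar z)$ and $w^k$ is a sum of vectors from the cones $R(z)$. By Lemma 5(a) and compactness of $G(\bar z)$, the vectors $c(\bar z-p^k)$ stay away from zero. Hence $(A_k)$ is bounded. Passing to a subsequence gives $\bar v\in A(\bar z-p)+R(\bar z)$ with $A\ge0$ and $p\in G(\bar z)$. Therefore $\bar v\in D(\bar z)$.

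*Case 2: $\bar z_l<0$ for some $l\in I$.* For large $k$, (12) shows that all summands have nonpositive $l$-th coordinate. The sum of the moduli of these coordinates is therefore bounded, and so is the total weight.

By Lemma 5(b), $\Sigma(\bar z)$ consists of pairs with $\zeta=\bar z^+$ and at most one other pair $(\zeta^*,p^*)$. For summands whose pairs are near those of the first kind, $\zeta_l=o(1)$. By (11),
$$\alpha\omega_l|z_l|\le|v_l|\,|\zeta_l|,$$
so their total weight tends to zero. Along a subsequence, the remaining total weight tends to some $A\ge0$. If $A=0$, then $\bar v\in R(\bar z)$. Otherwise, $\bar v-\bar u\in R(\bar z)$ for $\bar u=A(\zeta^*-p^*)$.

It remains to check the last condition of (11) at an index $i$ with $\bar z_i<0$. Summands whose pairs are near $(\zeta^*,p^*)$ satisfy
$$v_i\zeta_i^*\ge\alpha(\zeta_i^*-p_i^*)\bar z_i-o(1)(|v_i|+\alpha).$$
All other summands satisfy $v_i\zeta_i^*\ge0$. The sum of the $|v_i|$ is bounded, because all these coordinates are nonpositive. Summing and passing to the limit gives $\bar v_i\zeta_i^*\ge\bar u_i\bar z_i$. Hence $\bar v\in D(\bar z)$. □

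*Proof of Theorem 4* We first construct a system on $H$. Let $U$ be the open unit ball.

Apply Lemma 6(d) and the Lindelöf property to the set $\{(z,v)\in U\times H:v\notin D(z)\}$. We obtain open balls $U_k\subseteq U$ and vectors $f_k$, $k\ge1$, such that
$$D(z)=\{v:\langle f_k,v\rangle\ge0\text{ for all }k\text{ with }z\in U_k\}\qquad(z\in U).$$

Let $\psi:\mathbb R\to[0,1]$ be smooth, positive exactly on $(0,\infty)$, and constant on $[1,\infty)$. If $U_k$ has center $a^k$ and radius $\delta_k$, put
$$T_0(z)=\varepsilon_0\,\psi(\|z\|^2-\tfrac14)\frac z{\|z\|},\qquad T_k(z)=\varepsilon_k\,\psi(\delta_k^2-\|z-a^k\|^2)f_k,$$
with $T_0(0)=0$. Choose $\varepsilon_k>0$ so that $T_k$ and its derivatives up to order $k+1$ are bounded by $2^{-k}$. The resulting system $\mathbf T$ is Lipschitz and of class $C^\infty$.

For $z\in U$, Lemma 6(c) shows that $\mathbf T(z)v\ge0$ if and only if $v\in D(z)$. By Lemma 6(b), $\mathbf T(z)$ is injective. For $z\notin U$, the only nonzero component is a positive multiple of $z$.

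*Pseudomonotonicity.* Let $v=y-x\ne0$ and $\mathbf T(x)v\ge0$. There are three cases.

- If $x,y\in U$, then $v\in D(y)$ by Lemma 6(a).
- If $x\in U$ and $y\notin U$, then $\langle y,v\rangle>0$.
- If $x\notin U$, then $\langle x,v\rangle\ge0$, so $y\notin U$ and $\langle y,v\rangle>0$.

In each case, $\mathbf T(y)v\in\ell^1_+\setminus\{0\}$.

*Domination of every point.* For every $z\in H$, there is $y$ in the closed unit ball with
$$\mathbf T(y)(z-y)\in\ell^1_+\setminus\{0\}.\tag{13}$$
It is chosen as follows.

- If $\|z\|>1$, take $y=z/\|z\|$.
- If $\|z\|\le1$ and $z\notin Q$, take $y=z^+\in U$. Then $0\ne z-y\in R(y)$.
- If $\|z\|\le1$ and $z\in Q$, take $y=\frac12(z+g(z))\in U$. Then $z$ is the parent of $y$, so $g(z)\in G(y)$ and $0\ne z-y=y-g(z)\in D(y)$.

*Transfer to $K$.* Identify $\ell^2$ with $H$. A translation and dilation of $J$ gives a continuous affine map $\Phi:X\to H$ such that $\Phi(K)$ contains the closed unit ball. Let $\dot\Phi$ be its linear part.

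The map $x\mapsto\mathbf T(\Phi(x))\circ\dot\Phi/\|\dot\Phi\|$ is a smooth, Lipschitz, pseudomonotone system on $X$. Given $\bar x\in K$, apply (13) to $z=\Phi(\bar x)$ and lift the resulting point $y$ to $K$. This shows that $\bar x$ does not solve (GMVVIP). Lemma 1 completes the proof. □

**Corollary 1** *Let $K$ be a closed convex set with nonempty interior in a Hilbert space $X$, and let $Y$ be an infinite-dimensional Banach lattice. Then (GMVVIP) is solvable for every $T\in\mathcal T_Y(K)$ if and only if $X$ is finite-dimensional and $K$ is bounded. The same holds for $\mathcal T_2(K)$.*

*Proof* Sufficiency follows from Proposition 1 and (1). If $K$ is unbounded, use a constant operator given by Theorem 2(a). If $X$ is infinite-dimensional, apply Theorem 4 with a bounded linear surjection onto $\ell^2$. □

*Remark 3* Theorem 4 also covers some sets without interior. For the positive part of the unit ball of $\ell^2$, take $Jx=(x_{2n}-x_{2n-1})_n$. We have not determined whether the Minty problem can be unsolvable on every noncompact closed convex set.
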